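\documentclass[review]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\U}{\mathcal{U}}

\begin{document}

\begin{frontmatter}

\title{A Stone Inequality for Random Forests: In Additive Models, Finite Variance Suffices for CART Forests but Not for Their Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Out-of-bag errors are known to estimate the residual variance consistently if the random forest is $L_2$-consistent. This implication needs only a finite second moment, but the available consistency theorems for CART forests need lighter tails. We close the gap with a distribution-free inequality. Let $M$ axis-parallel trees in dimension $p$ be grown on bootstrap samples of size $a$, or on subsamples of size $a$ that omit a fixed fraction of the data. Then the second moment of the forest is at most $Cp(1+\log(a)/M)\,\E[Y^2]$, however deep the trees are and however their cuts depend on the responses. Now let $p$ be fixed, let the number of leaves diverge and be $o(a)$, and let $\log a=O(M)$. We deduce that CART forests and their out-of-bag variance estimators are consistent in every square-integrable additive model, under any design. For balanced cuts in random directions, additivity is not needed. Averaging is essential: there is a square-integrable additive model with two discrete covariates in which the infinite CART forest is consistent, while the risk of each of its trees is unbounded.
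\end{abstract}

\end{frontmatter}

\section{Introduction}

A random forest \cite{breiman2001} averages regression trees grown on resamples of the data. Each observation is missing from many resamples, so the method supplies its own out-of-bag (OOB) residuals. Mendez and Lohr \cite{mendez2011} used these to estimate the residual variance. Ramosaj and Pauly \cite{ramosaj2019} showed that their sample variance is consistent whenever the forest is $L_2$-consistent. The model in \cite{ramosaj2019} allows any design and asks only for a square-integrable regression function and errors of finite variance. Whether a forest is $L_2$-consistent under such conditions is left as a hypothesis.

The known theorems need more. Scornet, Biau and Vert \cite[Theorem~1]{scornet2015} treat continuous additive functions, a uniform design and Gaussian errors. Their trees have $t_n$ leaves on subsamples of size $a_n$, where $t_n(\log a_n)^9/a_n\to0$. Klusowski and Tian \cite{klusowski2024} allow general designs, bounded additive components and a growing dimension, with sub-Gaussian errors. The rates for forests in \cite{chi2022} and for optimal trees in \cite{xu2026} use more than two moments. The classical theory of data-dependent partitions assumes a bounded response \cite{nobel1996}, truncates the estimate \cite[Chapter~13]{gyorfi2002}, or forces every leaf to hold many more than $\log n$ observations \cite{gordon1980,breiman1984}. CART does not truncate, and it tends to give an extreme response a leaf of its own.

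For nearest neighbors, the step from bounded to square-integrable responses is made by an inequality of Stone \cite{stone1977}, which bounds the moments of the estimate by those of the response. The obstacle for trees is that a leaf with one observation can have a probability much larger than $1/n$, and the algorithm chooses its leaves after seeing the responses.

We show that this obstacle is real for CART trees, and that resampling and averaging remove it for every axis-parallel tree construction. Theorem~\ref{Stone} is an $L_2$ version of Stone's inequality for forests. It assumes nothing about the distribution, the split criterion or the depth. In fixed dimension it yields consistency of CART forests in all square-integrable additive models if $t_n\to\infty$, $t_n/a_n\to0$ and the number of trees is at least of order $\log a_n$ (Theorem~\ref{Consistency}). This verifies the hypothesis of \cite{ramosaj2019} for such models under the moment conditions of that paper. The result covers the ordinary bootstrap as well as subsamples that omit a fixed fraction of the data. Theorem~\ref{Failure} shows that the order $\log a_n$ cannot be lowered when $p\ge2$, all coordinates are examined at each node, and $t_n$ is at least a power of $a_n$. Other known benefits of bagging are variance reduction by small subsamples \cite{biau2008} and stability \cite{soloff2024}. The one found here concerns integrability.

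Section~2 describes the forests and states the inequality. Section~3 turns to consistency and residual variance estimation, and then to forests with few trees. The proofs are collected in the appendix.

\section{Model Framework and Random Forest}

Let $Z=(\X,Y)$ take values in $[0,1]^p\times\R$, and write
\begin{align}\label{Model}
Y=m(\X)+\epsilon,\qquad \E[\epsilon\mid\X]=0,\qquad \E[Y^2]<\infty .
\end{align}
The residual variance is $\sigma^2=\E[\epsilon^2]$. The model of \cite{ramosaj2019} is the special case in which $\epsilon$ and $\X$ are independent. The law $\mu$ of $\X$ is arbitrary, and $\|\cdot\|$ is the norm of $L_2(\mu)$. We observe independent copies $Z_1,\dots,Z_n$ of $Z$, where $n\ge2$. In all limit statements, $p$ and the law of $Z$ are fixed.

Each tree is grown on a resample of $a=a_n$ observations, drawn uniformly with or without replacement. Throughout, we assume for a constant $\rho$ that
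\begin{align}\label{Resampling}
a\le\rho n,\qquad\text{where }\rho<1\text{ if the draws are made without replacement.}
\end{align}
The ordinary bootstrap is the case $a=n$ with replacement.

A \emph{tree partition} arises from $[0,1]^p$ by repeatedly cutting a cell $A$ into $A\cap\{x_j<z\}$ and $A\cap\{x_j\ge z\}$. A \emph{tree rule} is any measurable map from the resample and an independent random seed to a tree partition in which every leaf contains a resampled point. The rule may depend on $n$, and it may use the responses in any way. Let $\Theta$ consist of the resampled indices and the seed.

For a function $\phi$ of $Z$, let $T\phi(\x)$ be the mean of $\phi$ over the resampled observations in the leaf of $\x$, counted with multiplicity. The partition does not change with $\phi$, so $T$ is linear. Independent copies $\Theta_1,\dots,\Theta_M$ give trees $T_1,\dots,T_M$, and we put
\begin{align*}
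F_M\phi=\frac1M\sum_{j=1}^M T_j\phi,\qquad F_\infty\phi=\E_\Theta[T\phi].
\end{align*}
The forest estimate with $M\in\{1,2,\dots,\infty\}$ trees is $m_{M,n}=F_MY$. With $M_n$ trees, it is \emph{$L_2$-consistent} if
\begin{align}\label{L2}
\E\|m_{M_n,n}-m\|^2\longrightarrow0 .
\end{align}
Our main result is the following.

\begin{theorem}\label{Stone}
Assume \eqref{Resampling}. There is a constant $C$, depending only on $\rho$, such that for every tree rule, every distribution of $Z$, every square-integrable $\phi$ and every $M\in\{1,2,\dots,\infty\}$,
\begin{align*}
\E\|F_M\phi\|^2\le C\,p\left(1+\frac{\log a}{M}\right)\E[\phi(Z)^2].
\end{align*}
\end{theorem}

The idea is that a large value of one tree survives averaging only where other trees are large as well. Two trees can coordinate only through the observations they share. Given these, each tree still has a number of observations of order $a$ that the other has not seen. These observations prevent it from covering much of a prescribed region with nearly empty leaves.

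The bound is uniform in $n$ if
\begin{align}\label{Trees}
\sup_n\frac{\log a_n}{M_n}<\infty ,
\end{align}
a condition that includes the infinite forest. A first consequence holds for trees of any depth.

\begin{corollary}\label{UI}
Assume \eqref{Model}, \eqref{Resampling} and \eqref{Trees}, and let $\X$ be independent of the forest. For any tree rules, the variables $m_{M_n,n}(\X)^2$ are uniformly integrable. Hence \eqref{L2} holds if and only if $m_{M_n,n}(\X)\to m(\X)$ in probability.
\end{corollary}

\section{Consistency and Residual Variance Estimation}

Let $\Pi\phi(\x)$ be the population mean of $\phi(Z)$ given that $\X$ falls in the leaf of $\x$, with value $0$ on leaves of probability zero. Let $\tilde m_{M,n}$ be the average of $\Pi m$ over the $M$ trees. This is the forest that has the same cuts as $m_{M,n}$ but knows the true leaf means. Finally, let $e_n$ be the expected mean squared error of one tree on its own resample.

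\begin{theorem}\label{Estimation}
Assume \eqref{Model}, \eqref{Resampling} and \eqref{Trees}. For any tree rules with at most $t_n$ leaves, where $t_n/a_n\to0$,
\begin{align*}
\E\|m_{M_n,n}-\tilde m_{M_n,n}\|^2\longrightarrow0
\qquad\text{and}\qquad
\sigma^2+\E\|m_{M_n,n}-m\|^2\le e_n+o(1).
\end{align*}
\end{theorem}

Thus the test error of such a forest is asymptotically no larger than the training error of its trees. We apply this to two kinds of rules. Call a cut \emph{admissible} if both children contain resampled points. Both kinds proceed in rounds. In each round, every current cell is either cut admissibly or passed on unchanged. Growth ends once there are $t_n$ leaves or no admissible cut is left.

\begin{itemize}
\item \emph{CART.} For each cell, $m_{try}\in\{1,\dots,p\}$ coordinates are drawn at random. Among the admissible cuts along them, one with the largest \emph{gain} is made, the gain being the decrease in the residual sum of squares. The cut lies midway between the adjacent data values. The cell is passed on only if the drawn coordinates admit no cut.
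\item \emph{Balanced rules.} There are constants $\alpha,\pi>0$ with the following property. Suppose a cell can be cut along coordinate $j$. Then, with conditional probability at least $\pi$ given the resample and the earlier rounds, it is cut along $j$ and its smaller child holds at least $\alpha$ times as many points as under the most even cut along $j$.
\end{itemize}

The second condition adapts the split conditions of \cite{meinshausen2006,wager2018} to data with ties. The same responses may be used for the cuts and for the leaf means.

We call $m$ \emph{additive} if it lies in $\mathcal A(\mu)$, the closed linear span in $L_2(\mu)$ of the functions $\ind\{x_j<z\}$. This space contains every sum $\sum_j m_j(x_j)$ of square-integrable components.

Let $m^{OOB}_{M,n}(\X_i)$ be the average prediction of the trees whose resample omits observation $i$, or $0$ if there are none. For $M=\infty$ it is the corresponding conditional expectation over $\Theta$. The estimator of \cite{ramosaj2019} is
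\begin{align*}
\hat\sigma^2_{RF}=\frac1n\sum_{i=1}^n(\hat\epsilon_i-\bar\epsilon)^2,\qquad
\hat\epsilon_i=Y_i-m^{OOB}_{M_n,n}(\X_i),\qquad
\bar\epsilon=\frac1n\sum_{i=1}^n\hat\epsilon_i .
\end{align*}

\begin{theorem}\label{Consistency}
Assume \eqref{Model}, \eqref{Resampling} and \eqref{Trees}, and let $t_n\to\infty$ and $t_n/a_n\to0$. Suppose that either
\begin{enumerate}
\item[(a)] the trees are grown by CART, with any $m_{try}$, and $m\in\mathcal A(\mu)$, or
\item[(b)] the trees are grown by a balanced rule, and $m$ is arbitrary.
\end{enumerate}
Then the forest is $L_2$-consistent, and $\hat\sigma^2_{RF}\to\sigma^2$ in $L_1$.
\end{theorem}

The moment assumption is minimal, since it says only that $m\in L_2(\mu)$ and $\sigma^2<\infty$.

\subsection{Forests with Few Trees}

Infinite forests are usually regarded as a convenient idealization. They are justified by a law of large numbers at fixed $n$, as in \cite[Lemma~1]{ramosaj2019}. For bounded $m$ and Gaussian errors, Scornet \cite{scornet2016} bounds the additional risk of $M$ trees by a multiple of $\log(n)/M$. The consistency proofs in \cite[Theorem~1]{scornet2015} and \cite{klusowski2024} go further and bound the risk of the forest by that of one tree. In Model \eqref{Model}, no argument of this kind can work.

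\begin{theorem}\label{Failure}
Assume \eqref{Resampling}. Consider CART with $m_{try}=p\ge2$ and $t_n\ge a_n^\gamma$ for some $\gamma>0$. Fix any error distribution with mean zero and finite variance, possibly zero. If \eqref{Trees} fails, there are a discrete design $\mu$ and a function $m\in\mathcal A(\mu)$ such that, with errors independent of $\X$,
\begin{align*}
\limsup_{n\to\infty}\E\|m_{M_n,n}-m\|^2=\infty .
\end{align*}
\end{theorem}

If also $a_n\to\infty$ and $t_n/a_n\to0$, condition \eqref{Trees} is therefore necessary and sufficient for these forests to be consistent in all square-integrable additive models. The case $M_n=1$ gives a consistent infinite forest whose trees have unbounded risk. In the example, CART inspects polynomially many candidate points until it finds one that is missing from the resample. It then puts that point into the leaf of an extreme response.

\begin{remark}[Role of the Assumptions]\mbox{}\\
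(a) Stone's original condition is the $L_1$ bound $\E\int F_\infty\phi\,d\mu\le C\,\E[\phi(\X)]$ for $\phi\ge0$. It is false for CART forests. Indeed, $\E\|Tm\|^2\le\E\int F_\infty(m^2)\,d\mu$ by Jensen's inequality, and the left side is unbounded in the noiseless case of Theorem~\ref{Failure}.\\
(b) The restriction $\rho<1$ cannot be dropped. Without replacement and with $a=n$, $m_{try}=p$ and deterministic tie-breaking, the forest is a single tree. The proof of Theorem~\ref{Failure} applies to this tree unchanged.\\
(c) The factor $p$ in Theorem~\ref{Stone} has the right order. For $2\le p\le a/2$, give mass $1/a$ to the origin and to each of the unit vectors $\mathbf e_1,\dots,\mathbf e_{p-1}$, and give the rest to $\mathbf e_p$. Let $Y=\ind\{\X=\mathbf 0\}$. A fully grown tree predicts $1$ at $\mathbf e_j$ if its resample contains $\mathbf 0$ but not $\mathbf e_j$. For $j<p$, this has probability at least some $c'=c'(\rho)>0$. Hence $\E\|m_{M,n}\|^2\ge c'^2(p-1)\E[Y^2]$ for every $M$.
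\end{remark}

\section{Conclusion}

Under the resampling condition \eqref{Resampling}, a forest of at least logarithmically many axis-parallel trees is bounded on $L_2$, with a constant linear in the dimension, whatever rule produces the cuts. For CART in additive models and for balanced rules in general, this gives $L_2$-consistency and consistent OOB variance estimation under finite variance alone, when $t_n\to\infty$ and $t_n=o(a_n)$. The property comes from resampling and averaging, and single CART trees do not have it.

The counterexample uses a discrete design, an unbounded regression function and $m_{try}=p$. We do not know whether a single CART tree can fail for a bounded additive function, a uniform design and independent errors of finite variance. Versions of Theorem~\ref{Stone} in $L_q$ with $1<q<2$ also remain open.

\section{Appendix}

We first record some facts on resampling and two lemmas, and then prove the results in the order stated. The letter $C$ denotes constants that depend at most on $\rho$.

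Let $\xi_i$ be the multiplicity of observation $i$ in the resample. Put $S=\{i:\xi_i>0\}$ and $N(A)=\sum_i\xi_i\ind\{\X_i\in A\}$. Take $c=1-\rho$ without replacement and $c=4^{-\rho}$ with replacement. Since $(1-1/n)^n\ge1/4$,
\begin{align}\label{Xi}
\E\sum_i\xi_i^2\le(1+\rho)a,\qquad \E\,\#\{i:\xi_i=1\}\ge ca,\qquad \Prob(\xi_i=0)\ge c .
\end{align}
If $S'$ is an independent copy of $S$, then $|S\setminus S'|$ has mean at least $c^2a$ and variance at most $a$. Without replacement, the variance bound holds because the variable is hypergeometric. With replacement, it follows from the Efron--Stein inequality, since each of the $2a$ draws changes the variable by at most one. Chebyshev's inequality now gives
\begin{align}\label{Fresh}
\E\left[\frac{a}{|S\setminus S'|+1}\right]\le\frac{2}{c^2}+a\,\Prob\left(|S\setminus S'|<\frac{c^2a}{2}\right)\le\frac2{c^2}+\frac4{c^4}.
\end{align}

A \emph{box} is a set $[0,1]^p\cap\prod_j[u_j,v_j)$. Let $\U_k$ be the class of sets $\bigcup_{l=1}^k(R_l\cap A_l)$, where $R_1,\dots,R_k$ is a tree partition and the $A_l$ are boxes, with empty sets allowed. Any union of at most $k$ leaves of a tree of any size lies in $\U_k$. To see this, keep only the cuts that have a chosen leaf on both sides. They form a tree partition with exactly one chosen leaf in each cell. Suprema over $\U_k$ below are measurable, since all thresholds can be approached from below by rationals.

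The first lemma counts partitions through their cell frequencies, as is done for intervals in \cite{lugosi1996}. The second uses the symmetrization of Vapnik and Chervonenkis \cite{vapnik1971}.

\begin{lemma}\label{Count}
For $0<\eta\le1$, the class $\U_k$ picks out at most $(4/\eta)^{3pk}(1+\eta)^K$ subsets of any $K$ points, which need not be distinct.
\end{lemma}

\begin{proof}
The tree behind $R_1,\dots,R_k$ has at most $4^k$ shapes and $p^k$ choices of cut directions. Carve $A_l$ out of $R_l$ by $2p$ further cuts in a fixed order. This gives a tree with $r=(2p+1)k\le3pk$ leaves.

Given its shape and directions, the numbers of points in the $r$ leaves determine the leaf of every point. Indeed, they determine how many points go left at the root. The sets $\{x_j<z\}$ are nested, so this determines which points go left, and we continue recursively. There are at most
\begin{align*}
\binom{K+r}{r}\le(1+\eta)^K(1+1/\eta)^r
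\end{align*}
such vectors of numbers. The inequality is $\binom{K+r}{r}x^K(1-x)^r\le1$ at $x=1/(1+\eta)$. Finally, $4p\le2^{3p}$ and $1+1/\eta\le2/\eta$.
\end{proof}

\begin{lemma}\label{Mass}
Let $\nu(U)$ count how many of $b\ge1$ independent points with law $\mu$ fall in $U$. Let $B$ be a fixed Borel set.
\begin{enumerate}
\item[(a)] For $k\ge1$ and $0<\eta\le1$,
\begin{align*}
\E\sup_{U\in\U_k}\exp\left(\tfrac13b\mu(U\cap B)-\nu(U)\right)\le(4/\eta)^{3pk}e^{2\eta b\mu(B)} .
\end{align*}
\item[(b)] There is a random variable $\Gamma$ with $\E[\Gamma^4]\le C$ such that, for all $k\ge1$ and all $U\in\U_k$ with $\nu(U)\le k$,
\begin{align*}
\mu(U\cap B)\le\Gamma\,(pk/b)^{3/4}\mu(B)^{1/4}.
\end{align*}
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $\nu'$ count a second, independent sample of size $b$. By Jensen's inequality, the left side is at most
\begin{align*}
\E\sup_{U\in\U_k}\exp\left(\tfrac13\nu'(U\cap B)-\nu(U\cap B)\right).
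\end{align*}
Pair the two samples and swap each pair independently with probability $1/2$. This preserves their joint law. For fixed points and fixed $U$, the expectation over the swaps is a product of $b$ factors. Each factor equals $1$, $e^{-2/3}$ or $(e^{1/3}+e^{-1})/2$, and so is at most $1$.

Bound the supremum by the sum over the subsets that $\U_k$ picks out of the $K$ points lying in $B$. The claim follows from Lemma~\ref{Count} and $\E(1+\eta)^K=(1+\eta\mu(B))^{2b}$.

(b) Put $v=b\mu(B)$. For $pk\ge v$, the inequality holds whenever $\Gamma\ge1$. For $pk<v$, let $W_k$ be the supremum in (a), and put
\begin{align*}
h_k=3pk\log\frac{4v}{pk}+3pk,\qquad V=\sum_{k:\,pk<v}e^{-h_k}W_k .
\end{align*}
Part (a) with $\eta=pk/v$ gives $\E V\le\sum_{k\ge1}e^{-pk}\le1$. Hence $\Prob(\log^+V>u)\le e^{-u}$ for $u>0$. If $U\in\U_k$ and $\nu(U)\le k$, then
\begin{align*}
b\mu(U\cap B)\le3(k+h_k+\log^+V)\le(48+3\log^+V)(pk)^{3/4}v^{1/4}.
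\end{align*}
Here we used $\log(4x)\le4x^{1/4}$ for $x\ge1$, and $(pk)^{3/4}v^{1/4}\ge pk\ge1$. Take $\Gamma=48+3\log^+V$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Stone}]
Given the data, the trees are independent and identically distributed. So for every $w\in L_2(\mu)$,
\begin{align}\label{Split}
\E\|F_M\phi-w\|^2=\left(1-\frac1M\right)\E\|F_\infty\phi-w\|^2+\frac1M\E\|T\phi-w\|^2 .
\end{align}
It therefore suffices to treat $M=1$ and $M=\infty$. As $|T\phi|\le T|\phi|$, we may assume $\phi\ge0$. Write $\phi_i=\phi(Z_i)$.

\emph{One tree.} Condition on $\Theta$. For $i\in S$, let $\nu_i$ count the points $\X_l$ with $l\in S\setminus\{i\}$. Jensen's inequality in each leaf gives
\begin{align*}
\|T\phi\|^2\le\sum_{i\in S}\xi_i\phi_i^2Q_i,\qquad Q_i=\sup_{A\text{ box}}\frac{\mu(A)}{1+\nu_i(A)},
\end{align*}
and $Q_i$ is independent of $Z_i$. Suppose $b=|S|-1\ge1$, and put $\Delta_i=\sup_A(b\mu(A)/3-\nu_i(A))\ge0$. Then $Q_i\le3(1+\Delta_i)/b$. Apply Lemma~\ref{Mass}(a) with $k=1$, $B=[0,1]^p$ and $\eta=1/b$. By Jensen's inequality, it gives $\E\Delta_i\le3p\log(4b)+2$. Hence $\E Q_i\le Cp\log(ea)/|S|$, which is trivially true for $|S|=1$ as well. Since $2|S|\ge|S\setminus S'|+1$, we obtain from \eqref{Fresh} that
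\begin{align*}
\E\|T\phi\|^2\le Cp\log(ea)\,\E[\phi(Z)^2].
\end{align*}

\emph{The infinite forest.} Let $T$ and $T'$ be the trees given by independent $\Theta$ and $\Theta'$. As in Hoeffding's variance formula \cite{hoeffding1948}, we condition on the shared observations. Put
\begin{align*}
\mathcal G=\sigma\big(\Theta,\Theta',(Z_i)_{i\in S\cap S'}\big),\qquad g=\E[T\phi\mid\mathcal G],\qquad g'=\E[T'\phi\mid\mathcal G].
\end{align*}
Given $\mathcal G$, the two trees depend on disjoint sets of independent observations. Moreover, $g$ and $g'$ have the same law. Therefore
\begin{align}\label{Pair}
\E\|F_\infty\phi\|^2=\E\int T\phi\;T'\phi\,d\mu=\E\int gg'\,d\mu\le\E\|g\|^2 .
\end{align}
Now let $b=|S\setminus S'|$. We claim that
\begin{align}\label{Claim}
\|g\|^2\le\frac{Cp}{b+1}\,\E\Big[\sum_i\xi_i\phi_i^2\Bigm|\mathcal G\Big].
\end{align}
The sum has mean $a\E[\phi(Z)^2]$ given $(\Theta,\Theta')$. So \eqref{Fresh}, \eqref{Pair} and \eqref{Claim} together prove the theorem.

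If $b=0$, then $g^2=(T\phi)^2\le\sum_i\xi_i\phi_i^2$, and \eqref{Claim} holds. Let $b\ge1$ and argue conditionally on $\mathcal G$. The points $\X_i$ with $i\in S\setminus S'$ are then independent with law $\mu$. Let $\nu$ count them. For $s>0$ put
\begin{align*}
U_s=\{\x:T\phi(\x)>s\},\qquad k_s=N(U_s),\qquad H(s)=\frac pb\,\E[k_s\mid\mathcal G].
\end{align*}
Every leaf contains a resampled point, so $U_s$ is a union of at most $k_s$ leaves. Also $\nu(U_s)\le k_s$. By Jensen's inequality in each leaf,
\begin{align}\label{Energy}
\int_0^\infty2sH(s)\,ds=\frac pb\,\E\Big[\sum_i\xi_i\,T\phi(\X_i)^2\Bigm|\mathcal G\Big]\le\frac pb\,\E\Big[\sum_i\xi_i\phi_i^2\Bigm|\mathcal G\Big].
\end{align}

For $\lambda>0$, let $B=\{g>\lambda\}$ and $G(\lambda)=\mu(B)$. The set $B$ is determined by $\mathcal G$, so Lemma~\ref{Mass}(b) applies to it. Together with H\"older's inequality, it yields
\begin{align*}
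\E[\mu(U_s\cap B)\mid\mathcal G]\le C\,H(s)^{3/4}G(\lambda)^{1/4}.
\end{align*}
We use this for $s>\lambda/2$, and the trivial bound $G(\lambda)$ for smaller $s$. Then
\begin{align*}
\lambda G(\lambda)\le\int_Bg\,d\mu&=\int_0^\infty\E[\mu(U_s\cap B)\mid\mathcal G]\,ds\\
&\le\frac\lambda2G(\lambda)+C\,G(\lambda)^{1/4}\int_{\lambda/2}^\infty H(s)^{3/4}\,ds .
\end{align*}
It follows that
\begin{align*}
G(\lambda)^{3/4}\le C\int_{1/2}^\infty H(\lambda u)^{3/4}\,du .
\end{align*}
Take the norm of both sides in $L_{4/3}((0,\infty),2\lambda\,d\lambda)$. Minkowski's integral inequality gives
\begin{align*}
\|g\|^{3/2}\le C\int_{1/2}^\infty u^{-3/2}\,du\,\left(\int_0^\infty2sH(s)\,ds\right)^{3/4}.
\end{align*}
The integral over $u$ is finite, so \eqref{Claim} follows from \eqref{Energy}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{UI}]
Write $Y=Y'+Y''$ with $Y'=Y\ind\{|Y|\le\kappa\}$. Then $|F_{M_n}Y'|\le\kappa$. Theorem~\ref{Stone} and \eqref{Trees} give
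\begin{align}\label{Tail}
\sup_n\E\|F_{M_n}Y''\|^2\longrightarrow0\qquad\text{as }\kappa\to\infty .
\end{align}
This proves uniform integrability. The equivalence is Vitali's convergence theorem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Estimation}]
For bounded functions we follow the approach of \cite{nobel1996}, with Lemma~\ref{Count} as the counting bound. Let $P$ be the law of $Z$ and $P_a=a^{-1}\sum_i\xi_i\delta_{Z_i}$. Write $\|\cdot\|_a$ and $\langle\cdot,\cdot\rangle_a$ for the norm and inner product of $L_2(P_a)$. Put $t=t_n$ and $\ind_A=\ind\{\X\in A\}$.

Let $|\psi|\le1$. Sorting the leaves by the sign of their term shows that
\begin{align*}
D(\psi):=\sum_{A\text{ leaf}}|(P_a-P)(\psi\ind_A)|\le2\sup_{U\in\U_t}|(P_a-P)(\psi\ind_U)| .
\end{align*}
Condition on the $\xi_i$, symmetrize with random signs, and use the sub-Gaussian maximal inequality for a finite class. Lemma~\ref{Count} with $\eta=t/a$ and $K\le a$, followed by \eqref{Xi}, gives
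\begin{align*}
\E D(\psi)\le\frac Ca\Big(\E\sum_i\xi_i^2\Big)^{1/2}\Big(pt\log\frac{4a}t\Big)^{1/2}\le C\Big(\frac{pt}a\log\frac{4a}t\Big)^{1/2}\longrightarrow0 .
\end{align*}
On a leaf $A$, the value of $T\psi$ is $P_a(\psi\ind_A)/P_a(\ind_A)\in[-1,1]$. Hence
\begin{align*}
\int|T\psi-\Pi\psi|\,d\mu\le D(\psi)+D(1),\qquad\big|\,\|T\psi\|_a^2-\|T\psi\|^2\big|\le D(1).
\end{align*}
For every bounded $\phi$, we conclude that
\begin{align}\label{Bounded}
\E\|T\phi-\Pi\phi\|^2\to0\qquad\text{and}\qquad\E\|T\phi\|_a^2-\E\|\Pi\phi\|^2\to0 .
\end{align}

Decompose $Y=Y'+Y''$ as before, and note that $\Pi Y=\Pi m$. By \eqref{Bounded} and Jensen's inequality, the contribution of $Y'$ to $m_{M_n,n}-\tilde m_{M_n,n}$ tends to zero in $L_2$. The contribution of $Y''$ is small for large $\kappa$, uniformly in $n$, by \eqref{Tail} and $\|\Pi Y''\|^2\le\E[(Y'')^2]$. This proves the first assertion.

Both $(\E\|T\phi\|_a^2)^{1/2}$ and $(\E\|\Pi\phi\|^2)^{1/2}$ are seminorms in $\phi$, bounded by the norm of $L_2(P)$. So the second limit in \eqref{Bounded} extends to all $\phi\in L_2(P)$. As $T$ is an orthogonal projection in $L_2(P_a)$, this means that
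\begin{align}\label{Transfer}
\E\|\phi-T\phi\|_a^2=\E[\phi(Z)^2]-\E\|\Pi\phi\|^2+o(1).
\end{align}
For $\phi=Y$, this reads $e_n=\sigma^2+\E\|m-\Pi m\|^2+o(1)$. The first assertion and Jensen's inequality give
\begin{align}\label{Approx}
\E\|m_{M_n,n}-m\|^2\le\E\|m-\Pi m\|^2+o(1),
\end{align}
and the second assertion follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Consistency}]
The leaf budget does not interfere with the first $D=\lfloor\log_2t_n\rfloor$ rounds, and $D\to\infty$. Let $T^{(d)}$ be the tree after $d$ rounds. Fix $h(\x)=\ind\{x_j<z\}$.

\emph{Case (a).} We use a simple form of the greedy approximation argument of \cite{klusowski2024}. Let $r_d=Y-T^{(d)}Y$. For a cell $A$ of $T^{(d)}$, put $h_A=(h-T^{(d)}h)\ind_A$. If $\|h_A\|_a>0$, the cut $(j,z)$ is admissible in $A$, and it would lower $\|r_d\|_a^2$ by $\langle r_d,h_A\rangle_a^2/\|h_A\|_a^2$.

We have $\langle r_d,h\rangle_a=\sum_A\langle r_d,h_A\rangle_a$ and $\sum_A\|h_A\|_a^2\le1$. By the Cauchy--Schwarz inequality, these decreases therefore add up to at least $\langle r_d,h\rangle_a^2$. In each cell, coordinate $j$ is drawn with probability at least $1/p$, and CART then gains at least as much. Consequently
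\begin{align*}
\sum_{d<D}\E\langle r_d,h\rangle_a^2\le p\sum_{d<D}\E\big[\|r_d\|_a^2-\|r_{d+1}\|_a^2\big]\le p\,\E[Y^2].
\end{align*}
Let $w=\sum_lc_lh_l$ be a finite combination of such indicators. From $\|r_d\|_a^2=\langle r_d,Y-w\rangle_a+\langle r_d,w\rangle_a$ we get $\|r_d\|_a^2\le\|Y-w\|_a^2+2\langle r_d,w\rangle_a$. Further cuts cannot raise the training error, so averaging over $d<D$ yields
\begin{align*}
e_n\le\sigma^2+\|m-w\|^2+2\sum_l|c_l|\,\big(p\,\E[Y^2]/D\big)^{1/2}.
\end{align*}
Since $m\in\mathcal A(\mu)$, we have $\limsup e_n\le\sigma^2$. Theorem~\ref{Estimation} gives \eqref{L2}.

\emph{Case (b).} Let $u_A$ be the resample mean of $h$ in the cell $A$, and put
\begin{align*}
V_d=\|h-T^{(d)}h\|_a^2=\sum_AP_a(\ind_A)\,u_A(1-u_A).
\end{align*}
Suppose that $u=u_A\in(0,1)$, and that $A$ is cut along $j$ with a fraction $v$ of its points on the lower side. The variance of $h$ within $A$ falls by $u^2(1-v)/v$ if $u\le v$, and by $(1-u)^2v/(1-v)$ otherwise. With probability at least $\pi$, such a cut is made with $\min(v,1-v)\ge\alpha\min(u,1-u)$. The decrease is then at least $\alpha u^3(1-u)^3$.

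By Jensen's inequality, $\E V_d-\E V_{d+1}\ge\alpha\pi(\E V_d)^3$. Summing over $d<D$ gives $\E V_D\le(\alpha\pi D)^{-1/3}\to0$. So $\E\|h-\Pi h\|^2\to0$ by \eqref{Transfer}. This property passes to products, because for functions with values in $[0,1]$,
\begin{align*}
\|h_1h_2-\Pi(h_1h_2)\|\le\|h_1h_2-\Pi h_1\,\Pi h_2\|\le\|h_1-\Pi h_1\|+\|h_2-\Pi h_2\| .
\end{align*}
Products of such indicators span a dense subspace of $L_2(\mu)$, and $\Pi$ is a contraction. Hence $\E\|m-\Pi m\|^2\to0$, and \eqref{Approx} gives \eqref{L2}.

\emph{The variance estimator.} Let $R_n(M)$ be the $L_2$ risk of $M$ trees grown by the same rule, with the same $a_n$ and $t_n$, from $n-1$ observations. For large $n$, condition \eqref{Resampling} still holds with a slightly larger $\rho$. By what was just proved, $R_n(\infty)\to0$ and $R_n(M_n)\to0$. By \eqref{Split}, $R_n(1)/M_n\to0$.

Put $\Delta_i=m(\X_i)-m^{OOB}_{M_n,n}(\X_i)$. If $M_n=\infty$, then $\E[\Delta_i^2]=R_n(\infty)$. Otherwise, the number $M'$ of trees that omit $i$ is binomial with success probability at least $c$. Given $M'\ge1$, these trees form a forest on the other $n-1$ observations, which is independent of $Z_i$. Also $\E[\ind\{M'\ge1\}/M']\le2\E[1/(M'+1)]\le2/(cM_n)$. Thus \eqref{Split} gives
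\begin{align*}
\E[\Delta_i^2]\le R_n(\infty)+\frac{2R_n(1)}{cM_n}+(1-c)^{M_n}\|m\|^2\longrightarrow0,
\end{align*}
because \eqref{Trees} and $a_n\to\infty$ force $M_n\to\infty$.

Let $\tilde\sigma^2$ be the sample variance of the true errors $\epsilon_i$, with divisor $n$. By the law of large numbers, $\tilde\sigma^2\to\sigma^2$ in $L_1$. Since $\hat\epsilon_i=\epsilon_i+\Delta_i$, the triangle inequality gives $(\hat\sigma_{RF}-\tilde\sigma)^2\le n^{-1}\sum_i\Delta_i^2$. So $\hat\sigma_{RF}-\tilde\sigma\to0$ in $L_2$, and $\E|\hat\sigma_{RF}^2-\tilde\sigma^2|\to0$ by the Cauchy--Schwarz inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Failure}]
We take $p=2$, since further coordinates can be held constant. That alternating responses make a greedy tree peel off one strip at a time is familiar from \cite{biau2008}. We make the peeling stop at a point that is missing from the resample.

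\emph{Step 1: the distribution.} As \eqref{Trees} fails, there is a subsequence along which $\delta=(M_n/\log a_n)^{1/2}\to0$. Along it, $a=a_n\to\infty$. All sample sizes below belong to this subsequence.

Start with an atom at the origin, where $m=0$. It receives the mass left over at the end, which will be at least $1/2$. We add finite groups of atoms $G_1,G_2,\dots$. The group $G_k$ lies in the open square $(1-2^{1-k},1-2^{-k})^2$ and is designed for one sample size $n_k$.

Suppose the earlier groups are fixed. Call their atoms and the origin \emph{old}, and let $c_0$ be one more than the largest value of $m$ on them. The symbols $o$ and $O$ refer to $n\to\infty$ with the earlier groups fixed, and they are uniform in the mass of the origin. Put
\begin{gather*}
L=\lfloor a^{\min(\gamma/2,\,1/100)}\rfloor,\qquad\lambda=\tfrac14\log L,\qquad H=a^{2/3}\ge L^{66},\\
R=\sqrt{2H(L^{10}+L^7)},\qquad\beta=\sqrt{\delta a}/R .
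\end{gather*}
Since $\delta\ge(\log a)^{-1/2}$, we have $\beta\ge L$ for large $n$. The atoms of $G_k$ are as follows, where $l=1,\dots,L$.
\begin{center}
\begin{tabular}{cccc}
atom & position & $a\times{}$mass & $(m-c_0)/\beta$\\ \hline
$\mathbf o$ & $(0,0)$ & $1$ & $R$\\
$\mathbf h_1$ & $(-1,0)$ & $H$ & $0$\\
$\mathbf h_2$ & $(0,-1)$ & $H$ & $0$\\
$\mathbf u_l$ & $(L+1-l,\;9^l)$ & $\lambda$ & $(-1)^lL^7$\\
$\mathbf v_l$ & $(L+1-l,\;3\cdot9^l)$ & $L^{10}$ & $(-1)^l$\\
$\mathbf g$ & $(0,\;9^{L+1})$ & $L^{10}$ & $0$
\end{tabular}
\end{center}
The positions are moved into the square by increasing affine maps of the two coordinates. We call $\{\mathbf u_l,\mathbf v_l\}$ \emph{block} $l$, and we call $\mathbf h_1$ and $\mathbf h_2$ \emph{heavy}.

We have $\mu(G_k)=O(H/a)\to0$ and $\int_{G_k}m^2d\mu=O(H/a+\delta)\to0$. With $a_{n_0}=1$, choose $n=n_k$ so large that
\begin{align*}
a_{n_k}>a_{n_{k-1}},\qquad\mu(G_k)\le\frac{2^{-k-1}}{a_{n_{k-1}}},\qquad\int_{G_k}m^2d\mu\le2^{-k},\qquad\delta\le\frac1k,
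\end{align*}
and that the estimates below hold. Then $m\in L_2(\mu)$.

Every atom other than $\mathbf o$ is identified by the value of one of its coordinates. The indicator of $\mathbf o$ equals, almost everywhere, the indicator of its horizontal line minus that of $\mathbf h_1$. So the indicator of every atom lies in $\mathcal A(\mu)$, and hence $m\in\mathcal A(\mu)$.

\emph{Step 2: a likely resample.} Consider one tree at $n=n_k$. Let $\mathcal E$ be the event that all of the following hold.
\begin{enumerate}
\item[(i)] $N(\mathbf o)=1$, and no resampled point lies in a later group.
\item[(ii)] $N(\mathbf u_l)=0$ for some $l$.
\item[(iii)] For each $\mathbf e\in G_k$, we have $|N(\mathbf e)-a\mu(\mathbf e)|\le L\sqrt{a\mu(\mathbf e)}$, and the sum of the resampled errors at $\mathbf e$ has modulus at most $\beta\sqrt{a\mu(\mathbf e)}$.
\item[(iv)] For each old atom $\mathbf e$, we have $N(\mathbf e)\ge a\mu(\mathbf e)/2$, and the mean of the resampled errors at $\mathbf e$ has modulus at most $1/4$.
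\end{enumerate}
By \eqref{Xi}, the count and the error sum at $\mathbf e$ have variances at most $(1+\rho)a\mu(\mathbf e)$ and $(1+\rho)\sigma^2a\mu(\mathbf e)$. By Chebyshev's inequality, (iii) fails with probability $O(1/L)$ and (iv) with probability $o(1)$.

Given the $\xi_i$, the events $\{N(\mathbf u_l)=0\}$ are pairwise negatively correlated. Each has probability at least $(1-\lambda/a)^a\ge e^{-2\lambda}=L^{-1/2}$. By Chebyshev's inequality again, (ii) fails with probability at most $L^{-1/2}$.

Finally, \eqref{Xi} gives $\Prob(N(\mathbf o)=1)\ge c(1-1/a)^{a-1}\ge c/e$, and a later group is hit with probability at most $2^{-k}$. We may thus assume that $\Prob(\mathcal E)\ge c/3-2^{-k}$.

From now on we work on $\mathcal E$. Only $O(L)$ atoms are occupied, which is fewer than $t_n$. So every cell that admits a cut receives a cut of maximal gain.

\emph{Step 3: the available cuts.} Let $\Sigma(J)$ be the sum of $(Y-c_0)/\beta$ over the resampled points in $J$. In units of $\beta^2$, splitting $J$ off a cell $A$ has gain
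\begin{align}\label{Gain}
\frac{\big(\Sigma(J)-N(J)\Sigma(A)/N(A)\big)^2}{N(J)\big(1-N(J)/N(A)\big)} .
\end{align}
Let $E_l$ consist of $\mathbf g$ and the blocks $l,\dots,L$. Consider a cell whose resampled points are those at $\mathbf o$, in $E_l$, and at none, one or both of the heavy atoms. Every admissible cut splits off either a single heavy atom or a \emph{light} set. Along the first coordinate, the light sets are the unions of blocks $l,\dots,r$ with $r\le L$. Along the second, they consist of $\mathbf g$ and a final segment, possibly empty, of the list $\mathbf u_l,\mathbf v_l,\dots,\mathbf u_L,\mathbf v_L$.

By (iii), $N(\mathbf u_r)\le L^{3/2}$. Block $r$ has count $L^{10}+O(L^6)$ and sum $(-1)^r(L^{10}+L^7N(\mathbf u_r))+O(L^6)$. Since the signs alternate, every light set $J$ satisfies
\begin{align*}
L^{10}/2\le N(J)=O(L^{11}),\qquad|\Sigma(J)|\le(1+o(1))L^{10}.
\end{align*}
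Apart from block $l$ and $\{\mathbf g\}$, light sets have count at least $(2-o(1))L^{10}$. Also $\Sigma(\mathbf g)=O(L^5)$. Therefore
\begin{align}\label{Light}
\frac{\Sigma(J)^2}{N(J)}\;
\begin{cases}
\;\ge L^{10}+2L^7-O(L^6)&\text{if $J$ is block $l$ and }N(\mathbf u_l)\ge1,\\
\;=L^{10}+O(L^6)&\text{if $J$ is block $l$ and }N(\mathbf u_l)=0,\\
\;\le(\tfrac12+o(1))L^{10}&\text{for all other light sets }J.
\end{cases}
\end{align}
Moreover, $\Sigma(\mathbf o)=R+O(1)$, $\Sigma(\mathbf h_i)=O(RL^{-5})$ and $N(\mathbf h_i)=H(1+O(L^{-5}))$.

\emph{Step 4: the group is separated intact.} Suppose a cell $A$ contains the occupied atoms of $G_k$ and at least one old atom. By (iv), $N(A)$ is of order $a$. The group has $O(H)$ points, and $\beta\Sigma(G_k)=O(\sqrt a)$. So the mean response in $A$ is $c_0-d$ with $d\ge1/2$.

A cut that divides the occupied atoms of $G_k$ has all old atoms on its lower side. Its upper child $J$ is a light set, or $G_k$ without one heavy atom. For these $J$, and also for $J=G_k$, we have
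\begin{align*}
\beta|\Sigma(J)|/\sqrt{N(J)}=O(\beta L^5)=O(\sqrt{a/H})=o(\sqrt H).
\end{align*}
By \eqref{Gain}, the gain in the original units is $(1+o(1))\big(d\sqrt{N(J)}+o(\sqrt H)\big)^2$. This is at most $(1+o(1))d^2H$ for a dividing cut, and it equals $(2+o(1))d^2H$ for $J=G_k$. So no dividing cut is made while an old atom is present. The tree therefore reaches a cell whose resampled points are exactly those of $G_k$.

\emph{Step 5: the search.} Let the resampled points of $A$ be those of $\{\mathbf o,\mathbf h_1,\mathbf h_2\}\cup E_l$. Then $\Sigma(A)=R(1+O(L^{-5}))$ and $N(A)=2H(1+O(L^{-5}))$. By \eqref{Gain}, splitting off a heavy atom has gain
\begin{align*}
\frac{R^2}{2H}\big(1+O(L^{-5})\big)=L^{10}+L^7+O(L^5).
\end{align*}
For a light set $J$, we have $N(J)/N(A)=O(L^{-55})$ and $\Sigma(A)/N(A)=O(L^{-28})$. Its gain is thus $\Sigma(J)^2/N(J)+o(1)$. By \eqref{Light}, CART splits off block $l$ if $N(\mathbf u_l)\ge1$, and a heavy atom if $N(\mathbf u_l)=0$.

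From now on, let $l$ be the first index with $N(\mathbf u_l)=0$, which exists by (ii). The tree removes blocks $1,\dots,l-1$ and then one heavy atom from the cell of $\mathbf o$. In the remaining cell, light sets still have gain $O(L^{10})$. Separating $\{\mathbf o\}\cup E_l$ from the other heavy atom has gain at least of order $R^2/L^{11}\ge L^{65}$, so this cut comes next.

In the cell of $\{\mathbf o\}\cup E_l$, the cut along the second coordinate between $\mathbf o$ and $\mathbf v_l$ isolates $\mathbf o$. Its gain is $(1+o(1))R^2$. Every other cut leaves $\mathbf o$ together with $\mathbf g$ or $\mathbf v_l$. It then has at least $L^{10}/2$ points on each side, and its gain is $O(R^2/L^{10})$. Hence $\mathbf o$ is isolated, and the midpoint cut lies at height $\frac32\,9^l$.

Before this cut, the cell is a box containing $\mathbf o$ and $\mathbf v_l$, so it also contains $\mathbf u_l$. The height of $\mathbf u_l$ is $9^l$. Therefore $\mathbf u_l$ lies in the leaf whose only resampled point is at $\mathbf o$.

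\emph{Step 6: the risk.} On $\mathcal E$, the tree predicts $c_0+\beta(R+O(1))$ at $\mathbf u_l$, whereas $m(\mathbf u_l)=c_0\pm\beta L^7$. Thus
\begin{align*}
\|TY-m\|^2\ge\frac\lambda a\cdot\frac{\beta^2R^2}4=\frac{\lambda\delta}4 .
\end{align*}
By \eqref{Split} and $M_n=\delta^2\log a$, we obtain at $n=n_k$ that
\begin{align*}
\E\|m_{M_n,n}-m\|^2\ge\Prob(\mathcal E)\,\frac{\lambda\delta}{4M_n}=\Prob(\mathcal E)\,\frac{\log L}{16\,\delta\log a}.
\end{align*}
For large $k$, both $\Prob(\mathcal E)$ and $\log L/\log a$ are bounded away from zero, and $\delta\le1/k$. So the risk tends to infinity along $(n_k)$.
\end{proof}

\end{document}
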